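# The Exact Exponent of PDL-Satisfiability: An On-the-fly Tableau Procedure and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a cut-free tableau procedure that decides satisfiability in propositional dynamic logic (PDL) in deterministic time $2^{n/2+o(n)}$ on a random access machine, where $n$ is the number of nodes in the syntax tree of the formula. It works on the fly: up to a factor polynomial in $n$, its running time is almost linear in the part of the tableau that it builds. The constant $1/2$ is optimal. We prove, with no complexity-theoretic hypothesis, that no deterministic logarithmic-cost random access machine decides the problem in time $O(2^{(1/2-\varepsilon)n})$ for any $\varepsilon>0$. A second procedure, which is not on the fly, attains the same upper bound for PDL with converse.

## 1 Introduction

PDL extends modal logic by indexing the modalities with regular expressions over atomic programs and tests. Fischer and Ladner [8] proved its satisfiability problem EXPTIME-hard. Pratt gave two matching algorithms, one that eliminates types [18] and one that builds and then prunes a graph-shaped tableau [19]. Both construct their whole search space before answering.

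Abate, Goré and Widmann [1] showed that eventualities can be checked while the tableau is being built. Their procedure explores a tree with ancestor loops in one pass. It is sound and complete, but its worst-case time bound is double-exponential.

Goré and Widmann [9] then obtained an on-the-fly procedure in EXPTIME by caching nodes, and extended it to converse [10]. Nguyen and Szałas [16] gave a direct form of Pratt's tableau with a $2^{O(n)}$ bound. Kaminski and Smolka [15] explained incremental procedures by two complementary kinds of pruning. Hausmann, Schröder and Egger [12] reached $2^{O(n)}$ on the fly for the alternation-free $\mu$-calculus.

These procedures are optimal in the sense that they match the complexity class. Their analyses leave the constant in the exponent open: nodes are counted as sets of formulae from the Fischer–Ladner closure, and the graph may be traversed many times during pruning. The hardness proofs [8, 11] also lose a constant factor in the exponent. We know of no earlier work that determines the constant.

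Here we determine it. Let $\ell$ be the number of occurrences of atoms and atomic programs in a formula of size $n$, so that $\ell\le (n+1)/2$. Our results and their limits are as follows.

- **Complexity:** our procedure is sound and complete for full PDL, including tests and nested stars. After polynomial-time preprocessing it takes deterministic time $2^{\ell+o(\ell)}\le 2^{n/2+o(n)}$. A randomised version, which never errs, takes expected time $2^\ell\ell^{O(1)}$.
- **Optimality:** no deterministic algorithm takes time $O(2^{(1/2-\varepsilon)n})$ or $2^{(1-\varepsilon)\ell}n^{O(1)}$. This holds already for test-free formulae with one atomic program and one star.
- **On-the-fly behaviour:** if the first $K$ expansions settle the answer, in the sense of Section 4.1, then the procedure stops after time $K^{1+o(1)}\ell^{O(1)}$.
- **Converse:** an exhaustive variant attains the same worst-case exponent for PDL with converse, even if repeated subformulae are counted once.
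- **Costs:** like [9], we give up the single tree of [1] and may use exponential space. The time bounds rely on intricate data structures for decremental reachability [2, 4]. We have no implementation and make no claim about practical speed.

Several ingredients come from elsewhere. Core-nodes that remember the diamond which created them are from [1]. The two ways of evaluating a partial tableau follow [12, 15]. Decremental graph algorithms were applied to a closely related pruning problem, for Markov decision processes, in [6]. Our lower bound needs a sharp form of the simulation of time by alternating space [5]. Its proof adapts the routing of single-use memory cells with which Heath, Kolesnikov and Ostrovsky [14] and Heath [13] simulate random access by cyclic circuits. Writing configurations along a path is standard [11], as is detecting one-sided errors with a constant-weight code.

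## 2 Syntax, Position Graphs and Hintikka Structures

**Definition 2.1.** Formulae and programs are built from atoms $p$ and atomic programs $a$ by

$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\langle\alpha\rangle\varphi\mid[\alpha]\varphi,\qquad \alpha::=a\mid\alpha;\alpha\mid\alpha\cup\alpha\mid\alpha^*\mid\varphi?$$

The *size* $n=|\varphi|$ is the number of nodes of the syntax tree, in which a modality is a node with two children. Thus $|[a]p|=3$. We write $\ell$ for the number of leaves. No node has more than two children, so $\ell\le(n+1)/2$.

**Definition 2.2.** A *model* $(W,R,V)$ has a non-empty set $W$ of worlds, relations $R_a\subseteq W\times W$ and sets $V(p)\subseteq W$. A program $\alpha$ denotes a relation $\rho(\alpha)$. Here $\rho(a)=R_a$, and $\rho(\varphi?)$ is the identity on the worlds satisfying $\varphi$. The operators $;$, $\cup$ and $^*$ denote composition, union and reflexive transitive closure. A world satisfies $\langle\alpha\rangle\varphi$ if some $\rho(\alpha)$-successor satisfies $\varphi$, and $[\alpha]\varphi$ if all do. Atoms and Boolean connectives are read as usual. A formula is *satisfiable* if it holds at some world of some model.

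Time is measured on a logarithmic-cost random access machine (RAM) [7]. For the running times considered here, it simulates multitape Turing machines, and word RAMs with the usual instructions on words of $n^{O(1)}$ bits, with a slowdown of $n^{O(1)}$. Our lower bound therefore covers these machines too.

**Definition 2.3.** Let $\mu$ be a *diamond* $\langle\alpha\rangle\psi$ or a *box* $[\alpha]\psi$. Its *body* is $\psi$. Its *letters* are the occurrences of atomic programs (*actions*) and of tests in $\alpha$ that do not lie inside a test of $\alpha$.

A formula is in *normal form* if it is built from literals by $\wedge$, $\vee$, diamonds whose tests have the form $\chi?$, and boxes whose tests have the form $(\neg\chi)?$, where $\chi$ is again in normal form. In both cases $\chi$ is the *guard* $\mathrm{gd}(t)$ of the test $t$.

Pushing negations inwards gives an equivalent normal form with the same $\ell$. Fix a formula $\phi$ in normal form. Its *subformulae* are the occurrences reached from $\phi$ by passing to conjuncts, disjuncts, bodies and guards. An *item* is a subformula or a letter of one. There are $O(\ell)$ items. Write $\ell=\ell_0+\ell_\Diamond+\ell_\Box$, where the summands count atom occurrences, actions of diamonds and actions of boxes.

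**Definition 2.4.** For $\mu$ as above, read $\alpha$ as a regular expression over its letters, taken as pairwise distinct symbols. The *position graph* $G_\mu$ has as vertices $\mu$, its letters and its body $\psi$. It has an edge from $u$ to $v$ if $v$ directly follows $u$ in some sequence $\mu,x_1,\dots,x_k,\psi$ such that $x_1\cdots x_k$ is a word of $\alpha$.

Let $u$ be $\mu$ or a letter of $\mu$.

- $\mathrm{next}(u)$ is the set of successors of $u$ in $G_\mu$. For a set $B$ of letters, $\mathrm{next}(B)$ is the union of these sets.
- A *route* from $u$ is a path from $u$ with at least one edge, whose inner vertices are tests and whose last vertex is an action or the body.
- In a model, a *chain* of length $k$ from $(u,w)$ is a path $u,x_1,\dots,x_k,\psi$ together with worlds $w=w_0,\dots,w_k$ such that $(w_{i-1},w_i)\in\rho(x_i)$ for all $i$. It is *fulfilling* if $w_k$ satisfies $\psi$.

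This is Glushkov's construction; see [3]. The graph is computable in polynomial time. Since no letter occurs twice in $\alpha$, the paths from $\mu$ to $\psi$ spell exactly the words of $\alpha$. Hence a diamond $\mu$ holds at $w$ iff some chain from $(\mu,w)$ is fulfilling, and a box $\mu$ holds iff every such chain is.

**Definition 2.5.** A *Hintikka structure for $\phi$* is a frame $(W,R)$ with a set $L(w)$ of items for each world, such that $\phi$ lies in some $L(w)$ and the following hold for all $w$.

- **H1.** $L(w)$ contains no two complementary literals.
- **H2.** $L(w)$ contains both conjuncts of each of its conjunctions and some disjunct of each of its disjunctions.
- **H3.** For a box $\mu\in L(w)$ we have $\mathrm{next}(\mu)\subseteq L(w)$. For a box test $t\in L(w)$ we have $\mathrm{gd}(t)\in L(w)$ or $\mathrm{next}(t)\subseteq L(w)$.
- **H4.** If a box action $y\in L(w)$ is an occurrence of $a$ and $wR_av$, then $\mathrm{next}(y)\subseteq L(v)$.
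- **H5.** For each diamond $\mu\in L(w)$, the pair $(\mu,w)$ is witnessed.

Here $(u,w)$ is *witnessed* if there are a path $u,x_1,\dots,x_k,\psi$ to the body and worlds $w=w_0,\dots,w_k$ with $\psi\in L(w_k)$, such that $w_{i-1}R_aw_i$ whenever $x_i$ is an occurrence of $a$, and $w_{i-1}=w_i$ and $\mathrm{gd}(x_i)\in L(w_i)$ whenever $x_i$ is a test.

**Proposition 2.6.** *If there is a Hintikka structure for $\phi$, then $\phi$ is satisfiable.*

## 3 An Overview of the Procedure

The tableau is a collection of finite trees. Each tree lists the ways of saturating one world. It is determined by a *core*, which records the diamond action that created the world and the box actions that were executed with it. Only cores are cached.

Apart from the choice of the diamond action, a core costs one bit per box action. Inside a tree, branching is caused by disjunctions, tests and diamonds. We charge disjunctions and tests to atom occurrences, and diamonds to their actions. No leaf of $\phi$ is charged twice, so the tableau has about $2^\ell$ nodes. For this to work, a diamond is not unfolded one operator at a time. It first chooses the end of a route and then settles the tests needed to get there. Cycles within a world never arise.

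Each tree tracks one eventuality, the *focus* named by its core. This suffices because every other pending diamond action receives a core of its own. Fulfilment of all eventualities then becomes a single reachability condition. Pruning only deletes edges, so a decremental reachability structure handles all rounds of pruning in almost linear total time.

For the lower bound, we simulate $2^d$ steps of a RAM by an alternating machine that stores only $d+o(d)$ bits. We keep these bits in transit along the single formula $q\to[a]^mp$, where $[a]^m$ abbreviates $m$ nested boxes and $m$ is only slightly larger than $d$. Each box adds two nodes to the syntax tree, which accounts for the constant $1/2$. This formula transmits ones but not zeros, and a constant-weight code makes up for that.

## 4 A Tableau Procedure for PDL

**Definition 4.1.** A *core* is either the *root core* or a pair $(f,B)$, where $f$ is a diamond action and $B$ is a set of box actions.

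A *node* has the form $(\Gamma::f,g,N)$. Here $\Gamma$ is a set of items, the *focus* $f$ is a diamond action or $\bot$, and $N$ is a set of *rejected* diamond tests. The *sources* of the node are the diamonds in $\Gamma$ and, if $f\ne\bot$, the focus. The partial function $g$ maps a source to its *goal*, the end of some route from it.

Each core $c$ has its own tree $T_c$ of nodes. The top node is $(\{\phi\}::\bot,\emptyset,\emptyset)$ for the root core, and is then called the *root*. For $c=(f,B)$ it is $(\mathrm{next}(B)::f,\emptyset,\emptyset)$.

### 4.1 The Rules

One applicable rule is applied to each node, chosen by any fixed polynomial-time method. A child agrees with its parent except as stated. To "add" an item is to put it into $\Gamma$.

**Terminal rule.**

- $(id)$ If $\Gamma$ contains complementary literals, the node has no children.

**Linear rules.**

- $(\wedge)$ If a conjunction is in $\Gamma$ and one of its conjuncts is not, add both conjuncts.
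- $([\,])$ If a box $\mu$ is in $\Gamma$ and $\mathrm{next}(\mu)\not\subseteq\Gamma$, add $\mathrm{next}(\mu)$.

**Branching rules.**

- $(\vee)$ If a disjunction is in $\Gamma$ and neither disjunct is, there are two children, each adding one disjunct.
- $([?])$ If a box test $t$ is in $\Gamma$, $\mathrm{gd}(t)\notin\Gamma$ and $\mathrm{next}(t)\not\subseteq\Gamma$, one child adds $\mathrm{gd}(t)$ and the other adds $\mathrm{next}(t)$.
- $(goal)$ If $u$ is a source and $g(u)$ is undefined, there is one child for each vertex $v$ at which a route from $u$ ends. This child sets $g(u):=v$ and adds $v$.
- $(\langle?\rangle)$ This rule applies if $g(u)=v$ but no route from $u$ to $v$ has all its guards in $\Gamma$. If every route from $u$ to $v$ meets $N$, the node has no children. Otherwise choose such a route avoiding $N$, and a test $t$ on it with $\mathrm{gd}(t)\notin\Gamma$. One child adds $\mathrm{gd}(t)$, and the other puts $t$ into $N$.

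**Successor rule.**

- $(\langle\rangle)$ A node to which none of the rules above applies is a *state*. For each diamond action $y\in\Gamma$ it has the *successor core* $(y,B)$, where $B$ consists of the box actions in $\Gamma$ with the same atomic program as $y$.

**Definition 4.2.** A *demand graph* is a finite set of nodes, some of which are *targets*, with two sets of directed edges, called *focus edges* and *demand edges*. A set $X$ of nodes is *live* if

1. every demand edge that starts in $X$ ends in $X$, and
2. every node of $X$ reaches a target by a possibly empty path of focus edges within $X$.

A node is *live* if it belongs to some live set. A union of live sets is live.

The *tableau* $T$ is the following demand graph. Its nodes are those of the trees $T_c$, for all cores $c$ generated from the root core. Every edge from a parent to a child is a focus edge. A state has a demand edge to the top node of each successor core. If $g(f)$ is an action, the edge to the successor core for $g(f)$ is also a focus edge. The targets are the states in which $f=\bot$ or $g(f)$ is a body.

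**The procedure.** Starting from the root, *expand* one node at a time, that is, apply its rule and create its outgoing edges and any of their endpoints that are missing. Any order that can be followed in time $\ell^{O(1)}$ per step will do, such as depth-first or breadth-first order.

The graph obtained after $K$ expansions has two readings. In the *pessimistic* reading, the targets are the expanded targets of $T$. In the *optimistic* reading, all unexpanded nodes are targets as well. Stage $K$ is *decisive* if the root is pessimistically live, with answer "satisfiable", or is not optimistically live, with answer "unsatisfiable".

The procedure evaluates both readings, using Lemma A.2, whenever $K$ is a power of two and when no unexpanded node remains. It stops as soon as an evaluation is decisive.

### 4.2 Termination, Correctness and Optimality

The proofs of Proposition 2.6 and of the following theorems are in the appendix.

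**Theorem 4.3.** *The tableau $T$ has $O(\ell^32^\ell)$ nodes.*

**Theorem 4.4.** *If the root of $T$ is live, there is a Hintikka structure for $\phi$.*

**Theorem 4.5.** *If $\phi$ is satisfiable, the root of $T$ is live.*

**Theorem 4.6.** *The procedure decides PDL-satisfiability. Let $K$ be the first decisive stage of the chosen expansion order. After polynomial-time preprocessing, the procedure takes deterministic time $K^{1+o(1)}\ell^{O(1)}$, and in the worst case*

$$2^{\ell+O(\ell^{5/6}\log\ell)}\le 2^{n/2+o(n)}.$$

*With randomisation it takes expected time $K\ell^{O(1)}\le2^\ell\ell^{O(1)}$ and never errs.*

**Theorem 4.7.** *Let $\varepsilon>0$. No deterministic RAM decides PDL-satisfiability in time $O(2^{(1/2-\varepsilon)n})$, or in time $2^{(1-\varepsilon)\ell}n^{O(1)}$. This holds even for formulae $\psi\wedge[a^*]\chi$ in which $\psi$ and $\chi$ use only the modalities $\langle a\rangle$ and $[a]$.*

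For the last theorem, an action may also be the converse $a^-$ of an atomic program. Pushing converse down to atomic programs does not change $\ell$. Let $\kappa$ be the number of distinct atoms plus the sum, over all distinct diamonds and boxes, of their numbers of actions. Then $\kappa\le\ell$.

**Theorem 4.8.** *Satisfiability in PDL with converse is decidable in deterministic time $2^{\kappa+o(\kappa)}n^{O(1)}$, and hence in time $2^{n/2+o(n)}$.*

### 4.3 Worked Examples

We use the two examples of [1].

In $\langle(q?)^*\rangle(p\wedge\neg p)$, every route from the diamond ends in the body. The rules $(goal)$, $(\wedge)$ and $(id)$ produce one branch without a state. There is no target, so the formula is unsatisfiable. Nothing has to be blocked to avoid the cycle through $q?$.

In $[a^*]p\wedge\langle(a;a)^*\rangle\neg p$, call the three actions $y_0,y_1,y_2$ from left to right. Then

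$$\mathrm{next}(y_0)=\{y_0,p\},\qquad \mathrm{next}(y_1)=\{y_2\},\qquad \mathrm{next}(y_2)=\{y_1,\neg p\}.$$

In the root tree, the goal $\neg p$ leads to $(id)$. The goal $y_1$ leads to a state with successor core $c_1=(y_1,\{y_0\})$. The only state of $T_{c_1}$ has goal $y_2$ and successor core $c_2=(y_2,\{y_0\})$. In $T_{c_2}$, the goal $\neg p$ again leads to $(id)$, and the goal $y_1$ leads back to $c_1$.

No focus path from $T_{c_1}$ reaches a target, so its top node is not live. The only state of the root tree demands that node. Hence the root is not live, and the formula is unsatisfiable.

## 5 Conclusion and Further Work

The infimum of all $b$ such that PDL-satisfiability is decidable in deterministic RAM time $O(b^n)$ is $\sqrt2$. An on-the-fly tableau procedure attains this base up to a factor $2^{o(n)}$, and converse does not change the base. The number $\sqrt2$ reflects our way of counting symbols. In terms of occurrences of atoms and atomic programs, the base is $2$.

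Three questions remain open. Our lower bound does not cover randomised algorithms. We do not know whether the optimal exponent can be reached with simple data structures. Finally, we do not know a cut-free calculus that reaches it in the presence of converse.

## Appendix: Termination, Correctness and Optimality

### Termination

**Theorem 4.3.** *The tableau $T$ has $O(\ell^32^\ell)$ nodes.*

*Proof.* Associate an *object* with each rule application that has children. For $(\wedge)$, $([\,])$, $(\vee)$ and $([?])$ it is the item being decomposed. For $(goal)$ it is the source, and for $(\langle?\rangle)$ it is the chosen test.

The components $\Gamma$, $g$ and $N$ only grow along a branch of $T_c$. The side conditions therefore ensure that no object is used twice on a branch. In particular, branches have length $O(\ell)$.

Give each object a weight that bounds its number of children:

- $1$ for a conjunction or a box;
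- $2$ for a disjunction or a test;
- $2^e\ge e+1$ for a diamond with $e$ actions;
- $\ell_\Diamond+1$ for the focus.

By induction on height, the number of leaves of a subtree is at most the product of the weights of the objects not used above it.

Induction on formulae shows that the conjunctions, disjunctions and tests of $\phi$ together number $\ell_0-1$. So $T_c$ has at most $(\ell_\Diamond+1)2^{\ell_0+\ell_\Diamond}$ leaves, and $O(\ell^22^{\ell_0+\ell_\Diamond})$ nodes. There are at most $1+\ell_\Diamond2^{\ell_\Box}$ cores. Multiplying gives the bound. ∎

### Soundness

**Proposition 2.6.** *If there is a Hintikka structure for $\phi$, then $\phi$ is satisfiable.*

*Proof.* Make $p$ true at $w$ iff $L(w)$ contains a positive literal $p$. We show by structural induction that every subformula in $L(w)$ holds at $w$. H1 and H2 cover literals, conjunctions and disjunctions. For a diamond, the induction hypothesis for its guards and body turns the witness of H5 into a fulfilling chain.

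Let $\mu\in L(w)$ be a box, and take a chain $\mu,x_1,\dots,x_k,\psi$ with worlds $w=w_0,\dots,w_k$. Put $x_0=\mu$. We claim that $\mathrm{next}(x_i)\subseteq L(w_i)$ for all $i$. For $i=0$ this is H3. For $i>0$, the claim for $i-1$ gives $x_i\in L(w_{i-1})$. If $x_i$ is an action, H4 applies. If it is a test, its guard is false at $w_{i-1}=w_i$. By the induction hypothesis the guard is not in $L(w_i)$, so H3 applies.

Thus $\psi\in L(w_k)$, and the chain is fulfilling. ∎

**Theorem 4.4.** *If the root of $T$ is live, there is a Hintikka structure for $\phi$.*

*Proof.* Let $X$ be a live set containing the root, and let $W$ be the set of cores whose top nodes lie in $X$. For each $c\in W$, choose a shortest focus path in $X$ from its top node to a target. Let $s(c)$ be the first state on this path. It lies in $T_c$.

Let $L(c)$ be the set $\Gamma$ of $s(c)$. Put $cR_ac'$ if $c'$ is the successor core of $s(c)$ for a diamond action that is an occurrence of $a$. All successor cores of $s(c)$ lie in $W$, since $X$ is closed under demand edges.

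The label of the root core contains $\phi$. Conditions H1–H3 hold because $s(c)$ is a state. Condition H4 holds because every node of $T_{(f,B)}$ contains $\mathrm{next}(B)$.

Neither $(goal)$ nor $(\langle?\rangle)$ applies to a state. Hence:

$(\dagger)$ Every source $u$ of $s(c)$ has a route to its goal $g(u)\in L(c)$ whose guards all lie in $L(c)$.

We show that $(f,c)$ is witnessed for every $c=(f,B)\in W$, by induction on the length of the path chosen for $c$. If $g(f)$ is the body, $(\dagger)$ supplies the witness. Otherwise $s(c)$ is not a target. The path then continues along the only focus edge of $s(c)$, to the top node of a core $c'=(g(f),B')$. The path chosen for $c'$ is shorter, so $(g(f),c')$ is witnessed. Prefixing the route from $(\dagger)$ and the step from $c$ to $c'$ gives a witness for $(f,c)$.

Finally, let $\mu\in L(c)$ be a diamond, and take the route given by $(\dagger)$. If it ends in the body, it is a witness. If it ends in an action $y$, append the witness for $(y,c')$, where $c'$ is the successor core for $y$. This proves H5. ∎

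### Completeness

**Theorem 4.5.** *If $\phi$ is satisfiable, the root of $T$ is live.*

*Proof.* Fix a model of $\phi$. We extend truth to the letters that can occur in a set $\Gamma$.

- A diamond action $y$ is true at $w$ if there is a fulfilling chain from $(y,w')$ for some $(w,w')\in\rho(y)$.
- A box letter $x$ is true at $w$ if all chains from $(x,w')$ are fulfilling for all $(w,w')\in\rho(x)$.

Splitting off the first edge of a chain gives:

$(\ddagger)$ If $u$ is a box or a box letter, then all chains from $(u,w)$ are fulfilling iff all items of $\mathrm{next}(u)$ are true at $w$.

A world *realises* the root core if it satisfies $\phi$. A world $w$ *realises* $(f,B)$ if all items of $\mathrm{next}(B)$ are true at $w$ and there is a fulfilling chain from $(f,w)$. The *rank* of a realised core $(f,B)$ is the least length of such a chain, over all realising worlds.

For each realised core $c$, fix a realising world $w$. If $c=(f,B)$, choose $w$ and a fulfilling chain from $(f,w)$ that attain the rank. We descend through $T_c$, maintaining three conditions:

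1. all items of $\Gamma$ are true at $w$;
2. the guards of all tests in $N$ are false at $w$;
3. if $g(u)=v$, some route from $u$ to $v$ has all its guards true at $w$.

They hold at the top node. Rule $(id)$ cannot apply. For $(\wedge)$ and $(\vee)$ a suitable child clearly exists, and for $([\,])$ and $([?])$ one exists by $(\ddagger)$.

For $(goal)$, take a fulfilling chain from $(u,w)$, using the fixed chain if $u=f$. Choose as goal the first action after $u$ on this chain, or the body if there is none. The letters passed on the way are tests that succeed at $w$. So conditions 1 and 3 are preserved.

For $(\langle?\rangle)$, the route in condition 3 avoids $N$ by condition 2, so there are two children. Choose between them according to the truth of $\mathrm{gd}(t)$ at $w$.

The descent therefore ends in a state $s(c)$. Let $(y,B')$ be one of its successor cores. As $y$ is true at $w$, there is a fulfilling chain from $(y,w')$ for some $(w,w')\in\rho(y)$. The actions in $B'$ are true at $w$ and have the same atomic program as $y$. By $(\ddagger)$, every such $w'$ realises $(y,B')$. If $y=g(f)$, the remainder of the fixed chain provides such a world and a shorter chain. In that case $(y,B')$ has smaller rank than $c$.

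Let $X$ consist of the nodes on the chosen branches of all realised cores in $T$. It contains the root and is closed under demand edges. From any of its nodes, focus edges within $X$ lead to a state $s(c)$. This state is a target, or has a focus edge to the top node of a realised core of smaller rank. By induction on rank, $X$ is live. ∎

### Complexity

We use the following published results. They count operations on machine words, and logarithmic cost multiplies the bounds by a factor polylogarithmic in $m$.

**Theorem A.1** ([4, Corollary 1.9], [2, Theorem 1.1]). *Let a directed graph with a fixed source, and with $m$ vertices and edges in total, undergo edge deletions. One can answer in constant time whether a given vertex is reachable from the source, with total update time*

- *$m\cdot2^{O((\log m)^{5/6}\log\log m)}$ deterministically, or*
- *$O(m\log^4m)$ in expectation and without error, if the deletions do not depend on the random bits.*

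**Lemma A.2.** *The live nodes of a demand graph with $m$ nodes and edges can be computed within either bound of Theorem A.1.*

*Proof.* Reverse the focus edges, and add a source with an edge to every target. A query now tells whether a node reaches a target by focus edges.

Initially every node is *suspect*. While a suspect remains, query it. If it reaches a target, it ceases to be suspect. Otherwise *remove* it. To remove a node $x$:

1. discard $x$ and delete its edges from the data structure;
2. make every remaining node with a focus edge to $x$ suspect;
3. recursively remove every remaining node with a demand edge to $x$.

By induction on the order of removal, no removed node belongs to a live set.

The algorithm also preserves the following invariant: every remaining node has a focus path, through remaining nodes, to a target or a suspect. When $x$ is removed, a path through $x$ can be cut just before it first meets $x$. When a suspect is cleared, a path ending there can be extended to a target. At the end there are no suspects, and the remaining set is closed under demand edges. So it is live.

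A node becomes suspect once initially and at most once per outgoing edge. Hence there are $O(m)$ queries and deletions. Their sequence depends only on the graph, since the answers to queries are unique. ∎

*Proof of Theorem 4.6.* Consider stages $K_1\le K_2$.

A pessimistically live set at stage $K_1$ contains only expanded nodes. These keep their outgoing edges, so the set is pessimistically live at stage $K_2$.

An optimistically live set at stage $K_2$, restricted to the nodes present at stage $K_1$, is optimistically live at stage $K_1$. To see this, cut each focus path at its first node that is unexpanded at stage $K_1$, if it has one.

At the final stage both readings equal $T$, so that stage is decisive. The two observations show that every stage after a decisive one is decisive, with the same answer. That answer is correct by Proposition 2.6 and Theorems 4.4 and 4.5.

If $K$ is the first decisive stage, the procedure thus makes at most $2K$ expansions and $O(1+\log K)$ evaluations. The normal form and the position graphs are computed in advance. An expansion then creates $O(\ell)$ nodes and edges. It takes time $\ell^{O(1)}$, since routes are found by graph search and cores are looked up in a trie. Apply Lemma A.2 with $m=O(K\ell)$, and note that $K=O(\ell^32^\ell)$ by Theorem 4.3. ∎

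### Converse

*Proof of Theorem 4.8.* We use Pratt's elimination of types [18]. To keep the graph sparse, we represent set inclusion by adding one element at a time, as in Yates's algorithm for summing over subsets.

Write boxes as $\neg\langle\alpha\rangle\neg$ and identify equal subformulae. This does not increase $\kappa$. No normal form is used, and the guard of $\chi?$ is $\chi$. Let $Y$ be the disjoint union of the sets of actions of the distinct diamonds. Each $y\in Y$ has a *direction* $\delta(y)$, of the form $a$ or $a^-$. Let $Y_\delta$ be the set of actions of direction $\delta$, and let $\bar\delta$ be the opposite direction.

A *type* $t$ is a set of atoms of $\phi$ and elements of $Y$. There are at most $2^\kappa$ types. Define $t\vdash\psi$ by recursion on $\psi$, using membership for atoms and the usual clauses for Boolean connectives. A route is *open* at $t$ if $t\vdash\chi$ for all its guards $\chi$, and it ends either in an action belonging to $t$ or in a body $\psi$ with $t\vdash\psi$. For a diamond $\mu$, put $t\vdash\mu$ iff some route from $\mu$ is open at $t$. Let $E(t)$ be the set of actions from which some route is open at $t$.

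Write $s\to_\delta t$ if $E(t)\cap Y_\delta\subseteq s$ and $E(s)\cap Y_{\bar\delta}\subseteq t$. This is equivalent to $t\to_{\bar\delta}s$. It is also equivalent to $\mathrm{out}_\delta(s)\subseteq\mathrm{in}_\delta(t)$, where

$$\mathrm{out}_\delta(s)=(Y_\delta\setminus s)\cup(Y_{\bar\delta}\cap E(s)),\qquad \mathrm{in}_\delta(t)=(Y_\delta\setminus E(t))\cup(Y_{\bar\delta}\cap t).$$

Build a demand graph with *type nodes* $(t,f)$ for $f\in E(t)\cup\{\bot\}$, and *link nodes* $(y,C)$ for $y\in Y$ and $C\subseteq Y$.

- For each $y\in t\cap Y$, the node $(t,f)$ has a demand edge to $(y,\mathrm{out}_{\delta(y)}(t))$. This is also a focus edge if some route from $f$ to $y$ is open at $t$.
- The node $(t,f)$ is a target if $f=\bot$ or some route from $f$ to the body is open at $t$.
- The node $(y,C)$ has a focus edge to each $(y,C\cup\{y'\})$ with $y'\in Y\setminus C$, and to each type node $(t,y)$ with $\mathrm{in}_{\delta(y)}(t)=C$.

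Thus $(y,\mathrm{out}_{\delta(y)}(s))$ reaches a type node $(t,y)$ through link nodes iff $s\to_{\delta(y)}t$. Each type node has at most one incoming edge, so the graph has size $O(\kappa^22^\kappa)$. It can be built in time $2^\kappa n^{O(1)}$. By Lemma A.2, it suffices to show that $\phi$ is satisfiable iff some $(t,\bot)$ with $t\vdash\phi$ is live.

*From a live set to a model.* Take as worlds the types that occur in a live set $X$. Let $R_a$ be $\to_a$, and interpret atoms by membership. We show by induction that $\psi$ holds at $t$ iff $t\vdash\psi$. Only the case of a diamond $\mu$ needs an argument.

Given a fulfilling chain from $(\mu,t)$, cut it into routes at its actions. The last route is open, by the induction hypothesis. Suppose a route ends in an action $y$ that leads from $s$ to $s'$, and the next route is open at $s'$. Then $y\in E(s')$ and $s\to_{\delta(y)}s'$, so $y\in s$, and the route is open at $s$. Working backwards gives $t\vdash\mu$.

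Conversely, suppose a route from $\mu$ is open at $t$. If it ends in the body, it gives a fulfilling chain. If it ends in $y\in t$, then $(y,\mathrm{out}_{\delta(y)}(t))\in X$. A focus path in $X$ from there to a target alternates between transitions and open routes, and its last route ends in the body. Together with the first route, these form a fulfilling chain.

*From a model to a live set.* For a world $w$, let $t_w$ consist of the atoms of $\phi$ and the actions that are true at $w$, in the sense of the proof of Theorem 4.5. Induction on formulae, splitting off the first route of a chain, gives two facts:

- $t_w\vdash\psi$ iff $\psi$ holds at $w$;
- $y\in E(t_w)$ iff there is a fulfilling chain from $(y,w)$.

Consequently $(w,w')\in\rho(\delta)$ implies $t_w\to_\delta t_{w'}$.

Let $X$ contain all type nodes $(t_w,f)$, and all link nodes $(y,C)$ such that $y\in E(t_w)$ and $C\subseteq\mathrm{in}_{\delta(y)}(t_w)$ for some $w$. The facts above show that $X$ is closed under demand edges. Each link node of $X$ reaches a type node within $X$. From $(t_w,f)$ with $f\ne\bot$, follow a fulfilling chain from $(f,w)$ route by route. This gives a focus path within $X$ to a target. So $X$ is live, and it contains $(t_w,\bot)$ for every world $w$ satisfying $\phi$. ∎

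### Optimality

An alternating machine accepts if it has a finite accepting computation tree. The point of the next lemma is that the main tape has exactly $d$ cells, where the classical simulation [5] gives $O(d)$.

**Lemma A.3.** *Let a RAM decide $A\subseteq\{0,1\}^*$ in time $\tau(k)\ge k+1$. There are a constant $C$ and an alternating Turing machine $\mathcal A$, with a binary main tape between end markers and an auxiliary tape, such that the following holds. Let $|x|=k$ and $2^d\ge C\tau(k)$. Started with $0^d$ on the main tape and $x$ on the auxiliary tape, $\mathcal A$ uses $O(k+\log d)$ auxiliary cells and accepts iff $x\in A$.*

*Proof.*

**Step 1: tree machines.** A *tree machine* has a finite control and finitely many tapes. Each tape is an infinite rooted binary tree of initially blank cells, with one head that starts at the root. A step rewrites the scanned symbols and moves exactly one head along one edge. Steps are numbered from $0$. Step $t$ also receives the input symbol $x_t$, which is a blank once the input is exhausted.

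A tree machine simulates a logarithmic-cost RAM in linear time [17]. Indeed, store each register along a path below the node reached by a prefix-free code of its address. Fetching operands, adding or subtracting them on scratch tapes, and storing the result take time linear in the lengths of the numbers involved.

For a suitable $C$, such a machine decides whether $x\in A$ in fewer than $2^d$ steps. Afterwards let it keep the answer in its control state and move one head back and forth. From now on, *times* are $d$-bit numerals.

**Step 2: records.** The *record* $r_t$ describes the situation before step $t$ in $O(d)$ bits. Its *finite part* consists of the control state, $x_t$, the scanned symbols, and one flag for each edge at each head, telling whether that edge has been crossed. For each of these edges the record also has a *stamp*. This is the last time at which the edge was crossed, or $0$ if there is none.

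The finite part determines step $t$. Let $\pi(t)$ be the stamp of the edge crossed in step $t$, and leave $\pi(t)$ undefined if this is its first crossing. Then $\pi(t)<t$. Moreover $\pi$ is injective, since $t$ is the next crossing of the edge crossed at time $\pi(t)$.

If $\pi(t)$ is undefined, step $t$ enters a cell that has never been visited. Otherwise, since the tape is a tree, the head last left that cell at time $\pi(t)$. The cell still holds the symbol written then. Its edges have the stamps listed in $r_{\pi(t)}$, except that the edge just crossed receives stamp $t$. Hence:

$(\sharp)$ The symbol $x_{t+1}$, the finite part of $r_t$ and, if $\pi(t)$ is defined, the finite part of $r_{\pi(t)}$ determine the finite part of $r_{t+1}$. They also determine, for each stamp of $r_{t+1}$, whether it is $0$, is $t$, or is a copy of a specified stamp of $r_t$ or $r_{\pi(t)}$.

We must turn $t$ into $\pi(t)$ without having room to store both.

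**Step 3: routing.** Write $\lambda$ for the empty word, and let $\Lambda_\lambda$ be the increasing list of all times. For a binary word $u$ with $1\le|u|\le d$, let $\Lambda_u$ be the increasing list of those $t$ for which $\pi(t)$ is defined and begins with $u$. Since $\pi$ is injective, $|\Lambda_u|\le2^{d-|u|}$. We index $\Lambda_u$ from $0$ by numerals of length $d-|u|$, most significant bit first.

Let $|u|<d$. The *digit* of an entry $t$ of $\Lambda_u$ is the bit of $\pi(t)$ that follows $u$, or $\bot$ if $\pi(t)$ is undefined. For $|uv|\le d$, the *block* $\Lambda_{u,v}$ consists of the entries of $\Lambda_u$ whose index begins with $v$. It is *full* if it has $2^{d-|uv|}$ entries. Let $\Lambda^b_{u,v}$ be its sublist of entries with digit $b\in\{0,1\}$. Then $\Lambda^b_{u,\lambda}=\Lambda_{ub}$. If $|uv|<d$, then $\Lambda^b_{u,v}$ is $\Lambda^b_{u,v0}$ followed by $\Lambda^b_{u,v1}$.

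There are two kinds of *places*. A place $(u,v)$, with $|uv|=d$, *holds* the entry of $\Lambda_u$ with index $v$, if it exists. A place $(u,v,b,z)$, with $|u|<d$ and $|uvz|=d$, holds the entry of $\Lambda^b_{u,v}$ with index $z$, if it exists. The *moves* between places are:

1. $(u,v)\mapsto(u,v,b,\lambda)$, provided that $(u,v)$ holds an entry with digit $b\in\{0,1\}$.
2. $(u,v0,b,z)\mapsto(u,v,b,0z)$.
3. $(u,v1,b,z)\mapsto(u,v,b,z')$, provided that $\Lambda_{u,v0}$ is full. Here $z'$ is the numeral of length $|z|+1$ for $z+|\Lambda^b_{u,v0}|$.
4. $(u,\lambda,b,0z)\mapsto(ub,z)$.

By the two identities above, if the place on the left of a move holds $t$, then so does the place on the right.

The place $(\lambda,t)$ holds $t$. If $\pi(t)$ is defined, the moves lead from there to $(\pi(t),\lambda)$, passing through the place of $t$ in $\Lambda_u$ for each prefix $u$ of $\pi(t)$. Indeed, the proviso of move 3 is met because $\Lambda_{u,v0}$ precedes a block containing $t$. The leading zero needed by move 4 is present because $|\Lambda_{ub}|\le2^{d-|u|-1}$. Conversely, if moves lead from $(\lambda,t)$ to $(u,\lambda)$, then $t\in\Lambda_u$ and $|u|=d$, so $u=\pi(t)$.

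**Step 4: the machine.** The machine $\mathcal A$ verifies four kinds of claims.

- $\mathrm{Rec}(t,i,c)$: bit $i$ of $r_t$ is $c$.
- $\mathrm{Old}(t,i,c)$: $\pi(t)$ is defined, and bit $i$ of $r_{\pi(t)}$ is $c$.
- $\mathrm{Dig}(u,v,b)$: the place $(u,v)$ holds an entry with digit $b\in\{0,1,\bot\}$.
- $\mathrm{Cnt}(u,v,b,i,c)$: the block $\Lambda_{u,v}$ is full, and bit $i$ of $|\Lambda^b_{u,v}|$ is $c$.

To *consult* a claim, $\mathcal A$ guesses its last argument and branches universally. One branch abandons the current task and verifies the claim. The other continues with the guessed value. No stack is kept. Claims are verified as follows.

*Rec.* For time $0$, check directly. For time $t+1$, decrement the time and use $(\sharp)$, consulting claims $\mathrm{Rec}(t,\cdot,\cdot)$ and, if $\pi(t)$ is defined, $\mathrm{Old}(t,\cdot,\cdot)$.

*Old.* Make moves from $(\lambda,t)$ until a place $(u,\lambda)$ is reached, and then verify $\mathrm{Rec}(u,i,c)$. For move 1, consult Dig. For move 3, add in place from the least significant bit, consulting Cnt for each bit of the summand. This also certifies that the block is full.

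*Dig.* Remember $|u|$. Guess moves backwards, one at a time, from $(u,v)$ to some place $(\lambda,t)$, consulting the same claims as for forward moves. Undo move 3 by subtracting in place, and reject if the result is out of range. Then obtain the digit from $r_t$ by consulting Rec, and compare it with $b$.

*Cnt.* If $|uv|=d$, consult Dig for $(u,v)$. Otherwise add the counts for $(u,v0)$ and $(u,v1)$ from bit $0$ up to bit $i$, consulting Cnt for their bits and keeping only the carry.

The long arguments $t$, $uv$ or $uvz$ fit on the main tape, and every move changes them in place. The words $u$ and $v$ stay intact during the arithmetic of move 3, so the arguments of each consulted claim are available. Lengths, bit positions, carries and finite parts need $O(\log d)$ auxiliary cells besides the input.

**Step 5: correctness.** Every accepted claim is true, by induction on the height of an accepting tree. The consulted claims have smaller accepting trees and so are true. Steps 2 and 3 then show that the claim being verified is true.

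For the converse, true claims $\mathrm{Rec}(0,\cdot,\cdot)$ are accepted. Assume that all true Rec claims for times up to $t$ are accepted. We show by induction on $|u|$ that a true Dig or Cnt claim with first argument $u$ is accepted, provided that its place or block contains only times up to $t$.

Consider a Dig claim whose place holds $t'\le t$, and let $\mathcal A$ retrace the actual moves of $t'$. It consults Dig claims about $t'$ and Cnt claims about blocks of times before $t'$, all with shorter first arguments. It then consults Rec claims for $t'$. All these are accepted. The Cnt claims for the same $u$ follow by downward induction on $|v|$.

A true claim $\mathrm{Old}(t,\cdot,\cdot)$ needs only such Dig and Cnt claims, and a Rec claim for $\pi(t)<t$. So it is accepted. Hence all true Rec claims for $t+1$ are accepted, which completes the induction on time.

Finally, $\mathcal A$ starts by consulting the control state in $r_{2^d-1}$ and checking that it is accepting. ∎

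An *alternating queue machine* has a finite alphabet $\Sigma$ and finitely many states, each accepting, existential or universal. For every state $s$ and letter $\sigma$ it has a non-empty set $\Delta(s,\sigma)$ of *transitions* $(s',\sigma')$. Such a transition takes the configuration $(s,\sigma z)$ to $(s',z\sigma')$.

The *accepting configurations* form the least set that contains every configuration with an accepting state, every existential configuration with some successor in the set, and every universal configuration with all successors in the set.

**Lemma A.4.** *Fix an alternating queue machine, a state $s_0$, a letter $\sigma_0$, and a power of two $h\ge2$ with $\binom h{h/2}\ge|\Sigma|$. Let $z_0$ consist of $j\ge1$ arbitrary letters followed by copies of $\sigma_0$, and let $m=h|z_0|$. In time polynomial in $m$ one can construct a formula $\Phi$, of the form in Theorem 4.7 and of size*

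$$2m+O(j\log m+\log^2m),$$

*that is satisfiable iff $(s_0,z_0)$ is not accepting.*

*Proof.* Choose an injective code $e:\Sigma\to\{0,1\}^h$ in which every codeword has exactly $h/2$ ones, and extend it to words. Use atoms $p$ and $q$ and one atom for each state. Implication is an abbreviation. Define

$$\mathrm{Step}(\sigma,s',\sigma')=\langle a\rangle\big(\theta_1\wedge\langle a\rangle(\theta_2\wedge\cdots\wedge\langle a\rangle(\theta_h\wedge s')\cdots)\big),$$

where $\theta_i$ says that $p$ has truth value $e(\sigma)_i$ and $q$ has truth value $e(\sigma')_i$.

Let $\mathrm{Ctl}$ be the conjunction of $\neg s$ for all accepting states $s$, and of

$$s\to\bigvee_{\sigma\in\Sigma}\ \bigwedge_{(s',\sigma')\in\Delta(s,\sigma)}\mathrm{Step}(\sigma,s',\sigma')\qquad\text{for existential }s,$$

$$s\to\bigvee_{\sigma\in\Sigma}\ \bigvee_{(s',\sigma')\in\Delta(s,\sigma)}\mathrm{Step}(\sigma,s',\sigma')\qquad\text{for universal }s.$$

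This formula has constant size.

Take $O(\log m)$ further atoms as a binary counter whose maximum exceeds $m$. Let $\mathrm{Zero}$ say that the counter is $0$. Let $\mathrm{Count}$ say that at every $a$-successor the counter is larger by one, except that the maximum stays unchanged. Specifying each new bit separately gives size $O(\log^2m)$.

Let $\mathrm{Init}$ be a propositional formula that holds exactly for the counter values $i\in[1,m]$ with $e(z_0)_i=1$. Such values up to $hj$ are listed one by one. The rest are described by two comparisons with constants and a condition on the lowest $\log_2h$ bits. So $\mathrm{Init}$ has size $O(j\log m)$. Put

$$\Phi=s_0\wedge\mathrm{Zero}\wedge[a^*]\big(\mathrm{Ctl}\wedge\mathrm{Count}\wedge(\mathrm{Init}\to p)\wedge(q\to[a]^mp)\big).$$

Since $|[a]^mp|=2m+1$, the size is as claimed.

*Suppose $\Phi$ holds at a world $w_0$.* Say that $w$ *represents* a configuration $(s,z)$ with $|z|=|z_0|$ if $w$ is reachable from $w_0$ by $a$-steps, satisfies $s$, and satisfies $[a]^ip$ whenever $e(z)_i=1$. The counter ensures that $w_0$ represents $(s_0,z_0)$.

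Let $w$ represent $(s,\sigma z)$, and let $\mathrm{Step}(\eta,s',\sigma')$ hold at $w$ along a path $w,v_1,\dots,v_h$. The values of $p$ on $v_1,\dots,v_h$ spell $e(\eta)$, and $p$ is true wherever $e(\sigma)$ has a one. The two codewords have the same weight, so $\eta=\sigma$.

Moreover, $v_h$ represents $(s',z\sigma')$. For a one of $e(z)$ at position $i$, the world $w$ satisfies $[a]^{h+i}p$, so $v_h$ satisfies $[a]^ip$. For a one of $e(\sigma')$ at position $i$, the world $v_i$ satisfies $q$ and hence $[a]^mp$, so $v_h$ satisfies $[a]^{m-h+i}p$.

All sets $\Delta(s,\eta)$ are non-empty, so only the disjunct for $\sigma$ can hold at $w$ in the conjunct of $\mathrm{Ctl}$ for $s$. It follows that every successor of a represented existential configuration is represented, and that some successor of a represented universal configuration is. No represented configuration has an accepting state. By induction on the definition of acceptance, no represented configuration is accepting. In particular, $(s_0,z_0)$ is not.

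*Suppose $(s_0,z_0)$ is not accepting.* Grow an infinite tree of non-accepting configurations from it. Keep all transitions at existential configurations, and one suitable transition at universal ones. Replace each transition by an $a$-path of length $h$, with $p$ and $q$ set as in its Step formula. Make a state atom true exactly at the configurations with that state. Make $p$ and $q$ false at the root, and let the counter give the depth, capped at its maximum.

Then $\mathrm{Ctl}$ and $\mathrm{Count}$ hold everywhere. On any branch, the letters read are $z_0$ followed by the letters written. So, from depth $1$ on, the values of $p$ are $e(z_0)$ followed by the values of $q$. Hence $\mathrm{Init}\to p$ and $q\to[a]^mp$ hold everywhere, and the root satisfies $\Phi$. ∎

*Proof of Theorem 4.7.* Since $\ell\le(n+1)/2$, the claim about $\ell$ follows from the claim about $n$. Suppose that satisfiability of the stated formulae is decidable in time $O(2^{(1/2-\varepsilon)n})$. We may assume $\varepsilon<1/2$.

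There is a language $A$ that a RAM decides in time $O(2^{k^2+k})$ but no RAM decides in time $o(2^{k^2})$, where $k$ is the input length. This is the usual diagonalisation [7]. Read the input $x$ as a padded program, simulate that program on $x$ until its cost would exceed $2^{k^2}$, and accept iff it has rejected. The simulation costs a further factor polynomial in $k$.

Let $\mathcal A$ be the machine that Lemma A.3 gives for $A$. For a constant $\gamma$ chosen below, let $d$ be the least multiple of $\gamma$ that is at least $k^2+2k$. The lemma applies for all large $k$.

We simulate $\mathcal A$ by an alternating queue machine. It stores a cyclic word consisting of the auxiliary tape, the main tape packed $\gamma$ bits to a letter, two head markers and separators. Its finite control holds the offset of the main head within a packed letter. The control also holds one letter of the cyclic word, initially a separator, so that neighbouring letters can be exchanged as they pass.

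A step of $\mathcal A$ takes two rotations of the word. The first finds the scanned symbols, after which the queue machine branches as $\mathcal A$ does. The second rewrites the symbols and shifts the markers. Rejection is replaced by an endless loop.

The alphabet is $\Sigma=\{0,1\}^\gamma\cup\Sigma_0$, where $\Sigma_0$ does not depend on $\gamma$. The initial queue consists of $O(k)$ letters followed by $d/\gamma$ copies of $0^\gamma$. The initial configuration is accepting iff $x\in A$.

Now take a power of two $h$ and put $\gamma=h-\log_2h-2$. If $h$ is large enough, then $(1-2\varepsilon)h/\gamma<1$ and

$$\binom h{h/2}\ge\frac{2^h}{2h}=2^{\gamma+1}\ge|\Sigma|.$$

Fix such an $h$. Lemma A.4 applies with $j=O(k)$ and $m=(h/\gamma)k^2+O(k)$. In time polynomial in $k$, it gives a formula of size $2(h/\gamma)k^2+O(k\log k)$ that is satisfiable iff $x\notin A$. The assumed algorithm therefore decides $A$ in time

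$$2^{(1-2\varepsilon)(h/\gamma)k^2+O(k\log k)}=o(2^{k^2}),$$

which contradicts the choice of $A$. ∎
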